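# Extension Complexity of Binary Psd Polytopes with Restricted Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-zero eigenvalues of a binary positive semidefinite (psd) matrix are the sizes of the cliques that it represents. We study how these sizes govern the extension complexity of the associated polytopes. For matrices of order $n$ with unit diagonal, fixed rank $k\ge2$ and a prescribed spectrum, we show that it is $e^{(w+o(1))n}$, where $w$ is an entropy analogue of branch-width. For the $k$-way equipartition polytopes with $k=3,4,5,6$, the bases are approximately $3$, $2.828$, $2.872$ and $2.749$. We also find the base in closed form for the matrices of any rank whose largest eigenvalue is at most $\alpha n$, with $\alpha>0$ fixed. This base always exceeds 2, so these polytopes are not projections of sections of boolean quadric polytopes of order $n+o(n)$. The lower bounds also hold for formulations with second-order cones or psd blocks of bounded order.

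**Keywords:** Polyhedral combinatorics, extended formulations, graph partitioning.

## 1 Introduction

For a symmetric matrix $M\in\{0,1\}^{n\times n}$, the following are equivalent:

- $M$ is positive semidefinite (psd);
- up to a reordering of the indices, $M$ is a direct sum of all-ones blocks and a zero block;
- $M$ represents a collection of disjoint cliques on the node set $V_n=\{1,\dots,n\}$.

Letchford & Sørensen [10] introduced the convex hull $\mathcal P_n$ of these matrices. They showed that the boolean quadric polytope $\mathrm{BQP}_n$ is a face of $\mathcal P_{n+1}$, and that it has the same homogeneous facets as $\mathcal P_n$. They also argued informally that $\mathcal P_n$ and the clique partitioning polytope are more complex than $\mathrm{BQP}_n$. One would like to know whether their reduction can be reversed, at least for restricted families of matrices, and which matrices account for the extra complexity.

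We measure complexity by the size of a smallest extended formulation (Yannakakis [18]). The natural restrictions are spectral, since the non-zero eigenvalues of $M$ are its clique sizes. Suppose that a fixed number of cliques, of given sizes, cover $V_n$. Place them at the leaves of a tree of maximum degree three. Each internal node of the tree splits $V_n$ into at most three parts, and the proportions of this split have an entropy. Let $w$ be the largest of these entropies, minimised over all trees. Our main result is that the convex hull of the matrices with this spectrum has extension complexity $e^{(w+o(1))n}$. The lower bound also holds for every larger polytope spanned by binary psd matrices.

The closest earlier lower bounds concern $\mathrm{BQP}_n$. Fiorini *et al.* [6] proved an exponential bound, which Kaibel & Weltge [7] raised to $1.5^n$. Fawzi & Parrilo [5] treated psd blocks of fixed order, obtaining the base $\sqrt{9/7}$ for order two. We know of no better published base for the polytopes considered here. Aboulker *et al.* [1] related the extension complexity of sparse boolean quadric polytopes to tree-width, up to a constant factor in the exponent for proper minor-closed classes. In our setting the graph is complete, and the width gives the constant itself.

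Sect. 2 defines the width and gives a dual characterisation of it. Sect. 3 states the results on polytopes and proves the upper bounds. In Sect. 4, we turn the dual characterisation into valid inequalities. These are used in Sect. 5 to prove the lower bound.

## 2 Width

Throughout, $\lambda=(\lambda_1,\dots,\lambda_k)$ is a vector of $k\ge2$ positive integers with sum $n$. We call the elements of $[k]=\{1,\dots,k\}$ *colours*, and write $\pi(X)=\sum_{c\in X}\lambda_c/n$ for $X\subseteq[k]$. The entropy of a probability vector $p$ is $H(p)=-\sum_i p_i\ln p_i$. For a partition $\mathcal X$ of $[k]$, with empty parts allowed, $H(\mathcal X)$ denotes the entropy of $(\pi(X))_{X\in\mathcal X}$.

A *decomposition* is a tree of maximum degree at most three, with at least one internal node, whose leaves are in bijection with $[k]$. The branches at an internal node $v$ define a partition $\mathcal X_v$ of $[k]$. The *width* of $\lambda$ is
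$$w(\lambda)=\min_{\text{decompositions}}\ \max_{v\text{ internal}}H(\mathcal X_v).$$

The next proposition supplies a certificate that the width is large. Its proof follows the duality theory for partition functions of Amini *et al.* [2] and Lyaudet *et al.* [11], specialised to entropy.

**Proposition 1.** *There is a family $\mathcal B$ of subsets of $[k]$ such that:*

1. *every member of $\mathcal B$ has at least two elements;*
2. *every partition $\mathcal X$ with $H(\mathcal X)<w(\lambda)$ has a part in $\mathcal B$;*
3. *any two members of $\mathcal B$ intersect.*

*Proof.* Consider trees of any degree, with at least one internal node, whose leaves are labelled by the parts of a partition of $[k]$. Call such a tree *narrow* if the partition at each internal node has entropy less than $w(\lambda)$.

No narrow tree has only labels of size at most one. Indeed, we could prune its branches that carry no colour and split its nodes of degree more than three. This only coarsens the partitions, so the resulting decomposition would contradict the definition of $w(\lambda)$.

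We can therefore choose a maximal family $\mathcal D$ that contains all sets of size at most one, is closed under taking subsets, and does not contain all labels of any narrow tree. Let $\mathcal B$ consist of the sets outside $\mathcal D$. Property 1 is immediate. For property 2, consider a star whose leaves carry the parts of $\mathcal X$ and the empty set.

Suppose that $A,B\in\mathcal B$ are disjoint. We may take both to be minimal in $\mathcal B$. By the maximality of $\mathcal D$, there is a narrow tree $T_A$ with one label equal to $A$ and all other labels in $\mathcal D$. There is a similar tree $T_B$.

Write $h(X)=H(\pi(X),1-\pi(X))$, and assume by symmetry that $h(B)\le h(A)$. Since $h$ is a concave function of $\pi$, it is submodular, and $h(Y)\ge h(B)$ whenever $B\subseteq Y\subseteq[k]\setminus A$. Hence
$$h(W\cap B)\le h(W)+h(B)-h(W\cup B)\le h(W)\qquad(W\subseteq[k]\setminus A).\tag{1}$$

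In $T_A$, replace the label $A$ by $[k]\setminus B$, and every other label $X$ by $X\cap B$. Consider an internal node whose old parts are $X_0\supseteq A$ and $X_1,\dots,X_d$. Put $W=X_1\cup\dots\cup X_d$. The old entropy at this node is
$$h(W)+\psi(\pi(X_1),\dots,\pi(X_d)),\qquad\text{where }\ \psi(x)=\sum_{l=1}^d x_l\ln\frac{x_1+\dots+x_d}{x_l}.$$
The new entropy is obtained by intersecting $W,X_1,\dots,X_d$ with $B$. The function $\psi$ is non-decreasing in each argument. Together with (1), this shows that the modified tree is narrow.

Now delete the leaf $[k]\setminus B$ from the modified tree and the leaf $B$ from $T_B$, and join their neighbours by an edge. The partitions at internal nodes do not change. We obtain a narrow tree with all labels in $\mathcal D$, a contradiction. ∎

To evaluate widths, we use the functions
$$\varphi_j(x)=H\big(x,\ (j-1)x,\ 1-jx\big)\qquad\big(j\ge2,\ \ 0<x\le 1/(2j-1)\big).$$

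**Proposition 2.** *Let $j$ and $x$ be as above, and let $p$ be a probability vector with three entries.*

1. *If some entry of $p$ is at most $x$, and some two entries sum to at most $jx$, then $H(p)\le\varphi_j(x)$.*
2. *If at least $2j-1$ entries of $\lambda$ are at least $xn$, then $w(\lambda)\ge\varphi_j(x)$.*

*Proof.* The vector $p^*=(x,(j-1)x,1-jx)$ has smallest entry $x$ and largest entry $1-jx$. In part 1, $p$ therefore majorises $p^*$, and entropy is Schur-concave.

For part 2, take any decomposition and mark $2j-1$ leaves $c$ with $\lambda_c\ge xn$. Direct each edge towards the side with at least $j$ marks. There is a sink, and it is an internal node. Each branch at the sink has at most $j-1$ marks. So there are three branches, each has a mark, and any two have at least $j$ marks between them. Their vector of weights is thus majorised by $p^*$. ∎

*Example 1.* Let $k\ge3$, let $\lambda=(n/k,\dots,n/k)$, and put $j=\lceil k/2\rceil$. A decomposition whose internal nodes form a path has weight vectors $(l,1,k-1-l)/k$. The two parts of Proposition 2 then give $w(\lambda)=\varphi_j(1/k)=\ln\beta_k$, where
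$$\beta_k=\frac{k}{\big((j-1)^{j-1}(k-j)^{k-j}\big)^{1/k}}.$$
For $k=4$, one can take $\mathcal B$ to consist of $\{1,2\}$, $\{1,3\}$, $\{1,4\}$ and all sets of at least three colours.

## 3 Polytopes

### 3.1 Lifts

A *lift* of a polytope $P$ expresses it as an affine image of an affine section of $K_1\times\dots\times K_r$, where the $K_i$ are closed convex cones. The *extension complexity* $\operatorname{xc}(P)$ is the least $r$ when every $K_i$ is $\mathbb R_+$. Equivalently, it is the least number of inequalities in a linear extended formulation.

For $m\ge2$, we let $\operatorname{xc}_m(P)$ be the least $r$ when no $K_i$ has a chain of more than $m$ non-empty faces. This model is due to Saunderson [16]. It includes $\mathbb R_+$ for $m=2$, second-order cones of any dimension for $m=3$, and psd cones of order $m-1$. In particular, $\operatorname{xc}_m(P)\le\operatorname{xc}(P)$.

### 3.2 Prescribed Spectrum

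Let $Q(\lambda)$ be the convex hull of the binary psd matrices of order $n$ whose non-zero eigenvalues are $\lambda_1,\dots,\lambda_k$. Since the $\lambda_c$ sum to $n$, these matrices have unit diagonal. (Polytopes in which only the rank is restricted were studied by de Meijer & Sotirov [4].)

**Theorem 1.**

1. *For every $\lambda$, we have $\operatorname{xc}(Q(\lambda))\le k\,e^{w(\lambda)n}$.*
2. *Fix $k\ge2$, $m\ge2$ and $\varepsilon>0$, and let $n\ge n_0(k,m,\varepsilon)$. If $\lambda$ has $k$ entries, and $P\supseteq Q(\lambda)$ is the convex hull of any set of binary psd matrices of order $n$, then*
$$\operatorname{xc}_m(P)\ge e^{(w(\lambda)-\varepsilon)n}.$$

*Proof of part 1.* We use the standard passage from dynamic programs to extended formulations (Martin *et al.* [12]). Take an optimal decomposition. After suppressing nodes of degree two where possible, it has at most $k$ internal nodes.

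A *state* of an internal node $v$ is a partition $(N_X)_{X\in\mathcal X_v}$ of $V_n$ with $|N_X|=n\pi(X)$. The number of states is a multinomial coefficient, and is at most $e^{nH(\mathcal X_v)}$. The variables of the lift are a probability distribution on the states of each internal node.

An edge between two internal nodes splits the colours in two, and a state at either end splits $V_n$ accordingly. We require both ends to induce the same distribution on these splits. Finally, we set
$$M=\sum_{c\in[k]}\mathbb E\big[\mathbf 1_{N_{\{c\}}}\mathbf 1_{N_{\{c\}}}^T\big],$$
where the term for $c$ uses the distribution at the neighbour of leaf $c$. The only inequalities are the non-negativity constraints.

Every vertex of $Q(\lambda)$ yields a solution. Conversely, given a solution, sample a state at one internal node and work outwards, sampling each further state conditionally on the split across the edge just crossed. Each state has its prescribed distribution, and the sets $N_{\{c\}}$ partition $V_n$ with the right sizes. Hence $M\in Q(\lambda)$. ∎

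Part 2 is proved in Sects. 4 and 5. It requires $k$ and $m$ to be fixed. We make no claim about prescribed spectra of growing rank, or about semidefinite lifts with unrestricted blocks (for which see [8, 9]).

When all $\lambda_c$ are equal, $Q(\lambda)$ is the *$k$-way equipartition polytope* (e.g., Mitchell [13]). Example 1 gives the following result.

**Corollary 1.** *Fix $k\ge3$ and $m\ge2$, and let $n$ be a multiple of $k$. For the $k$-way equipartition polytope, both $\operatorname{xc}$ and $\operatorname{xc}_m$ equal $(\beta_k+o(1))^n$.*

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $\beta_k$ | 3 | 2.828 | 2.872 | 2.749 | 2.730 | 2.649 |

Thus four equal cliques are exponentially cheaper to describe than either three or five. The number of vertices is $k^{n-o(n)}$, yet $\beta_k$ tends to 2 as $k$ grows.

### 3.3 Bounded Largest Eigenvalue

For $0<\alpha\le1$, define
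$$\mathcal P_n(\alpha)=\operatorname{conv}\{M\in\{0,1\}^{n\times n}:0\preceq M\preceq\alpha nI\}.$$
Here neither the rank nor the diagonal is restricted, and $\mathcal P_n(1)=\mathcal P_n$. The face with unit diagonal is the *simple graph partitioning polytope* with capacity $\lfloor\alpha n\rfloor$ (e.g., Sørensen [17]).

Put $\omega(\alpha)=\ln3$ for $\alpha\ge1/3$, and
$$\omega(\alpha)=\max\{\varphi_j(\alpha),\ \ln\beta_{2j+1}\}\qquad\text{for }\ \frac1{2j+1}\le\alpha<\frac1{2j-1},\quad j\ge2.$$

**Theorem 2.** *Fix $0<\alpha\le1$ and $m\ge2$. For $\mathcal P_n(\alpha)$, and for its face with unit diagonal, both $\operatorname{xc}$ and $\operatorname{xc}_m$ equal $e^{(\omega(\alpha)+o(1))n}$.*

*Proof.* Note that $\ln\beta_{2j+1}=\varphi_{j+1}(1/(2j+1))$ for all $j\ge1$. This is the entropy of a vector whose entries are all less than $1/2$. Hence $\omega(\alpha)>\ln2$. Moreover, $\omega(\alpha)=\varphi_l(x)$ for some $l\ge2$ and some $0<x\le\min\{\alpha,1/(2l-1)\}$.

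For the lower bound, let $\lambda$ have as many entries $\lfloor xn\rfloor$ as possible, and one further entry for any remainder. The number of entries is bounded, and both polytopes contain $Q(\lambda)$. Proposition 2 gives $w(\lambda)\ge\varphi_l(\lfloor xn\rfloor/n)=\omega(\alpha)-o(1)$. Now apply Theorem 1.

For the upper bound, it suffices to treat $\mathcal P_n(\alpha)$. Form an acyclic digraph on the subsets of $V_n$, with two kinds of arcs:

- For $i\notin N$, there is an arc from $N$ to $N\cup\{i\}$, labelled by the zero matrix.
- For non-empty $C\subseteq V_n\setminus N$ with $|C|\le\alpha n$, there is an arc from $N$ to $N\cup C$, labelled $\mathbf 1_C\mathbf 1_C^T$, provided that
$$H\Big(\frac{|N|}n,\ \frac{|C|}n,\ 1-\frac{|N|+|C|}n\Big)\le\omega(\alpha).\tag{2}$$

There are at most $n2^n+(n+1)^2e^{\omega(\alpha)n}$ arcs. The labels on any path from $\emptyset$ to $V_n$ sum to a vertex of $\mathcal P_n(\alpha)$. If every vertex arises in this way, then the unit flow polytope of the digraph is the required lift.

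For $\alpha\ge1/3$, condition (2) always holds. Otherwise, take $j$ as in the definition of $\omega(\alpha)$, and call a clique *large* if it has more than $n/(2j+1)$ nodes. A vertex has at most $2j$ large cliques. Place at most $j$ of them first and at most $j$ of them last, with the other cliques and the uncovered nodes in between. By part 1 of Proposition 2, the entropy in (2) is at most $\varphi_j(\alpha)$ for a large clique, and at most $\varphi_{j+1}(1/(2j+1))$ for any other clique. ∎

The function $\omega$ has infinitely many plateaus, one beginning at each $1/(2j+1)$. For example, the base is $\beta_5$ throughout $1/5\le\alpha\le1/4$.

### 3.4 The Boolean Quadric Polytope

We can now limit any converse to the reduction in [10]. Recall that the *correlation cone* is the conic hull of the boolean quadric polytope. By [10], its facets are exactly the homogeneous facets of the binary psd polytope.

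**Corollary 2.** *Fix $0<\alpha\le1$. Suppose that $\mathcal P_n(\alpha)$ is a projection of a set defined by linear equations and $r$ further constraints. Suppose that each of these is a linear inequality, or requires a vector of variables to lie in $\mathrm{BQP}_N$ or in the correlation cone of order $N$. Then*
$$r\,2^N\ge e^{(\omega(\alpha)-o(1))n}.$$

*Proof.* Each constraint has a linear lift with at most $2^N$ inequalities. Apply Theorem 2. ∎

If $r=2^{o(n)}$, then $N\ge(\omega(\alpha)/\ln2-o(1))n$. The constant exceeds 1 for every fixed $\alpha>0$.

## 4 Valid Inequalities

We now begin the proof of part 2 of Theorem 1. Let $\lambda$ and $P$ be as stated there, and let $\mathcal B$ be given by Proposition 1.

### 4.1 A Face of Colourings

By a *colouring* we mean a vector $z\in[k]^n$ with $z_c=c$ for $c\le k$. We identify it with the matrix that has $M_{ij}=1$ exactly when $z_i=z_j$. Let $\Omega$ be the set of colourings that use each colour $c$ exactly $\lambda_c$ times, and put $H_0=H(\lambda/n)$. The usual estimate for multinomial coefficients gives
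$$|\Omega|\ge e^{nH_0}/(n+1)^{2k}.\tag{3}$$

Consider the face of $P$ on which the diagonal is all ones and $M_{cc'}=0$ for $c<c'\le k$. On this face, the inequalities $\sum_{c\le k}M_{ic}\le1$ are valid. Setting them to equality gives a face $F$ of $P$. All vertices of $F$ are colourings, and $\Omega\subseteq F$.

Call a function of colourings *affine* if it is the restriction of an affine function of $M$. Let $u_1,\dots,u_k$ be the unit vectors of $\mathbb R^k$. We have $\langle u_{z_i},u_{z_j}\rangle=M_{ij}$ and $\langle u_{z_i},u_c\rangle=M_{ic}$. Therefore
$$\Big\langle\sum_{i\in R}u_{z_i}-t,\ \sum_{i\in R'}u_{z_i}-t'\Big\rangle\ \text{ is affine}\qquad(R,R'\subseteq V_n;\ t,t'\in\mathbb R^k).\tag{4}$$

For a pair of colours $e=\{c,c'\}$ with $c<c'$, put $\rho_e=u_{c'}-u_c$. Then $\langle\rho_e,\rho_{e'}\rangle\ne0$ if and only if $e$ and $e'$ intersect. This is the reason that we need an intersecting family $\mathcal B$.

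### 4.2 Inequalities from an Intersecting Family

Let $\mathcal T$ be the set of all trees whose vertex set is a member of $\mathcal B$. Each such tree has an edge, and any two share a vertex. A *channel* is a pair $(T,e)$, where $T\in\mathcal T$ and $e$ is an edge of $T$.

Let $q\ge2$ and $G\ge1$ be integers, to be chosen later, and put $D=q!$. Divide $V_n$ into *groups* $V^1,\dots,V^G$, each of size at most $\lceil n/G\rceil$. A *height function* $a$ assigns a value $a_i^{T,e}\in[q]$ to each node $i$ in each channel $(T,e)$.

Let $\mathcal I$ be the set of indices $\nu=(T,e,g,\ell)$, where $(T,e)$ is a channel, $g\in[G]$ and $\ell\in[q]$. For such an index, put $\rho_\nu=\rho_e$ and
$$R_\nu(a)=\{i\in V^g:a_i^{T,e}\ge\ell\},\qquad \sigma_a(z)_\nu=\sum_{i\in R_\nu(a)}u_{z_i}.$$
We call $\sigma_a(z)$ the *signature* of $z$. All signatures lie in a fixed set of size $(n+1)^{k|\mathcal I|}$. We say that $t$ is *attained* under $a$ if $t=\sigma_a(z)$ for some $z\in\Omega$. In that case, the coordinates of $t_\nu$ sum to $|R_\nu(a)|$.

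**Proposition 3.** *Let $t$ be attained under $a$, and write $\Delta_\nu(z)=\sigma_a(z)_\nu-t_\nu$. There is an affine function $f_{a,t}$, non-negative on all colourings, with the following properties.*

1. *If $\sigma_a(z)=t$, then $f_{a,t}(z)>0$.*
2. *Let $T\in\mathcal T$. Suppose that $\Delta_\nu(z)=\rho_\nu$ for exactly $D$ indices in each channel of $T$, and that $\Delta_\nu(z)=0$ for all other $\nu\in\mathcal I$. Then $f_{a,t}(z)=0$.*

*Proof.* We proceed in three stages. First, let
$$f_1=\sum_{\nu\in\mathcal I}\langle\Delta_\nu,\Delta_\nu-\rho_\nu\rangle,$$
which is affine by (4). Each coordinate contributes a term $d(d-\eta)$ with $d\in\mathbb Z$ and $\eta\in\{0,\pm1\}$. Such a term is non-negative, and vanishes only for $d\in\{0,\eta\}$. The coordinates of $\Delta_\nu$ sum to zero. Hence $f_1\ge0$, with equality exactly when $\Delta_\nu\in\{0,\rho_\nu\}$ for all $\nu$.

Next, consider the colourings with $f_1=0$. Let $X_{T,e}$ count the non-zero $\Delta_\nu$ in the channel $(T,e)$. The sum $Y_{T,e}$ of the $\Delta_\nu$ in that channel equals $X_{T,e}\rho_e$. Thus
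$$X_{T,e}=\tfrac12\langle Y_{T,e},\rho_e\rangle,\qquad X_{T,e}X_{T',e'}=\frac{\langle Y_{T,e},Y_{T',e'}\rangle}{\langle\rho_e,\rho_{e'}\rangle}\quad(e\cap e'\ne\emptyset).\tag{5}$$
The right-hand sides are affine by (4). So there is an affine function $f_2$ that agrees, on these colourings, with
$$\sum_{T\in\mathcal T}\ \sum_{\substack{e,e'\in E(T)\\ e\cap e'\ne\emptyset}}(X_{T,e}-X_{T,e'})^2.$$

Finally, consider the colourings with $f_1=f_2=0$. Since each $T$ is connected, $X_{T,e}$ has a common value $X_T$ on all edges of $T$. Any two trees in $\mathcal T$ have edges meeting at a common vertex, so (5) expresses every product $X_TX_{T'}$. Hence there is an affine function $f_3$ that agrees, on these colourings, with
$$\Big(\sum_{T\in\mathcal T}X_T-D\Big)^2.$$

There are finitely many colourings. We can therefore choose $\Lambda_2$ so that $f_3+\Lambda_2f_2\ge0$ wherever $f_1=0$, and then $\Lambda_1$ so that
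$$f_{a,t}=f_3+\Lambda_2f_2+\Lambda_1f_1$$
is non-negative on all colourings. In both cases of the statement we have $f_1=f_2=0$. The value of $f_3$ is $D^2$ in the first case and $0$ in the second. ∎

In particular, the inequality $f_{a,t}\ge0$ is valid for $F$.

## 5 The Lower Bound

A small lift covers the colourings on which $f_{a,t}$ is positive by a few sets, none containing a zero of $f_{a,t}$. We show that, for a random height function, each of these sets contains only a small fraction of the colourings with a most frequent signature $t$.

### 5.1 Covers

A *root* of an affine function is an element of $\Omega$ at which it vanishes. The following is a conic version of the covering argument of Yannakakis [18]. The idea of generating faces by a few points comes from Averkov [3] and Saunderson [16].

**Proposition 4.** *Let $r=\operatorname{xc}_m(P)$. There is a family $\mathcal S$ of at most $1+rk^{mn}$ subsets of $\Omega$ with the following property. If an affine function $f$ is non-negative on $F$, then $\{z\in\Omega:f(z)>0\}$ is a union of at most $r$ members of $\mathcal S$.*

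*Proof.* Take a lift with cones $K_1,\dots,K_r$. For each $z\in\Omega$, choose a preimage $b(z)=(b_1(z),\dots,b_r(z))$. For non-empty $Z\subseteq\Omega$, let $F_i(Z)$ be the smallest face of $K_i$ containing $b_i(Z)$, and put
$$S_i(Z)=\{z\in\Omega:b_i(z)\notin F_i(Z)\}.$$
Let $\mathcal S$ consist of $\Omega$ and all the sets $S_i(Z)$. By adding points one at a time and using the bound on chains, we see that $F_i(Z)$ is generated by at most $m$ points of $b_i(Z)$. Hence $|\mathcal S|\le1+r|\Omega|^m$.

Let $Z$ be the set of roots of $f$. If $Z$ is empty, use the set $\Omega$. Otherwise, we claim that the sets $S_i(Z)$, which avoid $Z$, cover $\Omega\setminus Z$.

Suppose that $z\in\Omega\setminus Z$ lies in none of them. Then $b(z)\in\prod_iF_i(Z)$. The average $\bar b$ of the points of $b(Z)$ lies in the relative interior of this product. So $\bar b+\eta(\bar b-b(z))$ is feasible for the lift when $\eta>0$ is small. Its image lies in $P$ and in the affine hull of $F$, and hence in $F$. But $f$ takes the value $-\eta f(z)<0$ there, a contradiction. ∎

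### 5.2 Shattering

Let $\Gamma$ be a graph on colours, and let $s\ge1$. A *$\Gamma$-pattern* is a family of disjoint $s$-element sets $I_e\subseteq V_n$, one for each edge $e$ of $\Gamma$. A set of colourings *shatters* the pattern if every way of giving each node of each $I_e$ one of the two colours of $e$ extends to a member of the set.

This notion of shattering is due to Natarajan [14]. We need a Sauer–Shelah type lemma that controls which pairs of colours occur together. The proof adapts the induction of Pajor [15].

**Proposition 5.** *Let $S\subseteq\Omega$ be non-empty. There is a graph $\Gamma$ on $[k]$ such that $S$ shatters a $\Gamma$-pattern and*
$$|S|\le A(n,s)\,e^{n(H_0-H(\mathcal C))},\qquad\text{where }\ A(n,s)=\sum_{j\le k^2s}\binom nj k^{3j}$$
*and $\mathcal C$ is the partition of $[k]$ into the components of $\Gamma$.*

*Proof.* We use words $p=(p_1,\dots,p_i)$ whose letters are pairs of colours or the symbol $*$. Let $\Gamma(p)$ be the graph on $[k]$ formed by the pairs that occur at least $s$ times in $p$. Say that a subset of $[k]^i$ *shatters* $p$ if it is non-empty and realises every choice of one colour from each letter other than $*$. For $v\in[k]^{n-i}$, let $S_v=\{x\in[k]^i:(x,v)\in S\}$.

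To each $z\in S$ we assign a word $p(z)$ of length $n$. We build it from left to right, keeping the property that $S_{z_{>i}}$ shatters $p_{\le i}$. This holds for $i=0$. Given $p_{<i}$, define
$$O_i=\{c\in[k]:S_{(c,z_{>i})}\text{ shatters }p_{<i}\}.$$
This set contains $z_i$. If it lies within one component of $\Gamma(p_{<i})$, put $p_i=*$. Otherwise, let $p_i$ be a pair of its elements from different components. In both cases the property is preserved.

Thus $S$ shatters $p(z)$, and so it shatters a $\Gamma(p(z))$-pattern. A pair that has occurred $s$ times is never chosen again. Hence $p(z)$ has at most $k^2s$ letters other than $*$.

Now fix a word $p$ that arises in this way, with $j$ letters other than $*$. Let $\mathcal C$ be the partition into components of $\Gamma(p)$, and let $C(c)$ be the part containing $c$. To count the $z$ with $p(z)=p$, we generate a random vector in $[k]^n$ from right to left:

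- If $p_i\ne*$, choose coordinate $i$ uniformly.
- If $p_i=*$, compute $O_i$ from $p_{<i}$ and the coordinates already chosen. If $O_i$ is non-empty and lies in one part $C\in\mathcal C$, choose $c\in C$ with probability $\pi(\{c\})/\pi(C)$. Otherwise, choose arbitrarily.

Suppose that $p(z)=p$ and that the coordinates chosen so far agree with $z$. If $p_i=*$, then $z_i\in O_i\subseteq C(z_i)$, because $\Gamma(p_{<i})$ is a subgraph of $\Gamma(p)$. So $z$ is generated with probability at least
$$k^{-j}\prod_{i=1}^n\frac{\pi(\{z_i\})}{\pi(C(z_i))}=k^{-j}e^{-n(H_0-H(\mathcal C))}.$$
Consequently, at most $k^je^{n(H_0-H(\mathcal C))}$ colourings are assigned the word $p$.

There are at most $\binom njk^{2j}$ words with $j$ letters other than $*$. The result follows on taking $\Gamma=\Gamma(p(z))$ for a $z\in S$ that minimises $H(\mathcal C)$. ∎

### 5.3 Random Heights

Let $S\subseteq\Omega$. If $t$ is attained under $a$ and $S$ contains no root of $f_{a,t}$, we put
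$$S(a,t)=\{z\in S:\sigma_a(z)=t\}.$$
Otherwise, we put $S(a,t)=\emptyset$. Let $L=qD$.

**Proposition 6.** *Fix $S\subseteq\Omega$, a signature $t$, a tree $T\in\mathcal T$ and a $T$-pattern $(I_e)$. If all heights are chosen independently and uniformly from $[q]$, then $S(a,t)$ shatters the pattern with probability at most*
$$k\,2^G\,q^{L\lceil n/G\rceil-s}.$$

*Proof.* Condition on all heights except the $a_i^{T,e}$ with $e\in E(T)$ and $i\in I_e$. Call a completion $a$ *successful* if $S(a,t)$ shatters the pattern. We claim that, for any two successful completions $a$ and $a'$, there is a channel $(T,e)$ in which they differ on fewer than $L$ groups.

Suppose not. Since $t$ is attained under both, we have
$$|R_\nu(a)|=|R_\nu(a')|\qquad(\nu\in\mathcal I).\tag{6}$$
Summing over $\ell$ shows that each group has the same total height under $a$ and $a'$ in each channel. Therefore, if the heights on a group differ, then some node of that group is higher under $a'$.

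Fix an edge $e$ of $T$. In the channel $(T,e)$, choose one such node from each of $L$ groups. These nodes belong to $I_e$, and their increases lie in $\{1,\dots,q-1\}$. Some increase $d$ occurs at least $D$ times, and $d$ divides $D$. We can thus select a set $J_e\subseteq I_e$ of nodes, in distinct groups, whose increases are positive and sum to $D$.

By shattering, there is a $z\in S(a,t)$ that gives the larger colour of $e$ to $J_e$ and the smaller colour to $I_e\setminus J_e$, simultaneously for all $e\in E(T)$. We compute its signature under $a'$.

For $\nu=(T,e,g,\ell)$, let $\eta_\nu=\mathbf 1_{R_\nu(a')}-\mathbf 1_{R_\nu(a)}$. This vector is supported on $I_e$, and its entries sum to zero by (6). Since $\sigma_a(z)=t$, we obtain
$$\sigma_{a'}(z)_\nu-t_\nu=\sum_{i\in I_e}\eta_\nu(i)\,u_{z_i}=\Big(\sum_{i\in J_e}\eta_\nu(i)\Big)\rho_e.$$
The group $V^g$ contains at most one node of $J_e$. The last coefficient is 1 if it contains such a node $i$ and $a_i^{T,e}<\ell\le (a')_i^{T,e}$. Otherwise, it is 0. So the coefficient is 1 for exactly $D$ indices in each channel of $T$.

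In the channels of other trees the heights are unchanged, so $\sigma_{a'}(z)_\nu=t_\nu$. By Proposition 3, $z\in S$ is a root of $f_{a',t}$. Then $S(a',t)$ is empty, and $a'$ is not successful. This proves the claim.

Now fix one successful completion, if any exists. Every successful completion agrees with it on some $I_e$, in the channel $(T,e)$, outside a collection of fewer than $L$ groups. There are fewer than $k$ choices for $e$ and at most $2^G$ for the collection. Each choice prescribes at least $s-L\lceil n/G\rceil$ of the random heights. ∎

### 5.4 Completing the Argument

*Proof of part 2 of Theorem 1.* Let $r=\operatorname{xc}_m(P)$. Since $w(\lambda)\le\ln k$, we may assume that $r\le k^n$. The family $\mathcal S$ of Proposition 4 then has at most $2k^{(m+1)n}$ members.

We choose the parameters in the following order.

1. Choose $\delta>0$ so that $s=\lceil\delta n\rceil$ satisfies $A(n,s)\le e^{\varepsilon n/2}$ for large $n$.
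2. Choose $q$ with $q^{\delta/2}\ge2k^{m+2}$. This fixes $D$ and $L$.
3. Put $G=\lceil4L/\delta\rceil$, so that $L\lceil n/G\rceil\le s/2$ for large $n$.

The numbers $G$, $|\mathcal T|$ and $|\mathcal I|$ are bounded in terms of $k$, $m$ and $\varepsilon$ alone.

For each $T\in\mathcal T$ there are at most $k^n$ $T$-patterns. By Proposition 6, the probability that some $S(a,t)$ with $S\in\mathcal S$ shatters some $T$-pattern with $T\in\mathcal T$ is at most
$$2k^{(m+1)n}\cdot(n+1)^{k|\mathcal I|}\cdot|\mathcal T|\,k^n\cdot k\,2^Gq^{-\delta n/2}\le n^{O(1)}2^{-n}.$$
For large $n$, we can therefore fix a height function $a$ for which this does not happen.

Apply Proposition 5 to a non-empty set $S(a,t)$ with $S\in\mathcal S$, obtaining $\Gamma$ and $\mathcal C$. If $H(\mathcal C)<w(\lambda)$, then some component of $\Gamma$ belongs to $\mathcal B$, by Proposition 1. A spanning tree $T$ of that component lies in $\mathcal T$, and $S(a,t)$ shatters a $T$-pattern. This contradicts the choice of $a$. Hence $H(\mathcal C)\ge w(\lambda)$, and
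$$|S(a,t)|\le e^{n(H_0-w(\lambda)+\varepsilon/2)}\qquad\text{for all }S\in\mathcal S\text{ and all }t.\tag{7}$$

Finally, let $t$ be a most frequent signature on $\Omega$. At least $|\Omega|/(n+1)^{k|\mathcal I|}$ elements of $\Omega$ have this signature, and $f_{a,t}$ is positive on all of them. By Proposition 4, they are covered by at most $r$ members $S$ of $\mathcal S$ that contain no root of $f_{a,t}$. They are thus covered by the corresponding sets $S(a,t)$. From (3) and (7),
$$r\ge\frac{e^{(w(\lambda)-\varepsilon/2)n}}{(n+1)^{k|\mathcal I|+2k}}\ge e^{(w(\lambda)-\varepsilon)n}$$
once $n$ is large in terms of $k$, $m$ and $\varepsilon$. ∎
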